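\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\pl}{\mathbin{\|}}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ev}{Ev}
\DeclareMathOperator{\Od}{Od}

\begin{document}

\title{A complete set of equivalence transformations for series-parallel networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two passive networks can share an impedance while having quite different structures. Transformations such as Zobel's explain particular cases, and it is natural to ask whether a finite list of transformations explains them all. We prove that such a list exists for series-parallel networks of resistors, inductors and capacitors (or dampers, springs and inerters). We give five types of transformation which, with their duals, connect any two series-parallel networks that have the same impedance. Each involves a bounded number of elements and a bounded number of scaled or dual copies of one arbitrary subnetwork. Every intermediate network is series-parallel, with positive element values and no transformers. We also prove that, for every list of transformations of bounded size, some networks cannot be reduced to a minimal one without first increasing the number of energy storage elements by a factor of almost $3/2$.
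\end{abstract}

\section{Introduction}

In this paper, we describe how any two series-parallel realizations of the same impedance are related: one can be obtained from the other by repeated use of a fixed, finite list of network transformations. No restriction is placed on the number of elements or on the McMillan degree, and neither network need be minimal. The result is stated for resistor-inductor-capacitor (RLC) circuits. It applies equally to mechanical networks containing the inerter \cite{Smith02}.

Equivalence was one of the three problems in Cauer's programme for network synthesis, alongside realizability and approximation \cite{CMP}. For transformerless one-ports, Bott and Duffin settled realizability by showing that every rational positive-real function is the impedance of a series-parallel network \cite{BD}. Their procedure starts from the impedance, and gives no means of passing from one network to another by operations on the networks themselves. The changes of coordinates of Cauer and Howitt \cite{Howitt}, and their continuous version \cite{Schoeffler}, do act on networks, but they may introduce negative elements or transformers. Transformations that avoid this, such as those of Zobel \cite{Zobel23,Zobel28}, have been found individually.

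These transformations are a principal tool in the classification of networks with two energy storage elements \cite{JS11,MS19}. For series-parallel networks with three such elements, Hughes \cite{Hughes} used Zobel's transformation, together with the results for two elements \cite{Lin}, to reduce the number of resistors to five. To remove a fifth resistor he introduced a different device, a continuous deformation of the element values. This raises the question studied here. Do essentially new equivalences keep appearing as networks grow, or do they all follow from equivalences of bounded size?

The closest results that we know of concern other settings. For circular planar networks of resistors, the series, parallel and star-delta transformations (with the removal of loops and pendant edges) generate all equivalences \cite{CGV,CIM}. See \cite{Shir} for transformations of resistive two-ports. Complete diagrammatic calculi exist for linear relations \cite{BSZ} and have been applied to circuits \cite{BS}, but the intermediate diagrams need not be passive networks. We are not aware of an earlier completeness theorem in which every intermediate object is a transformerless RLC network.

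The paper is organized as follows. Section \ref{sec:def} defines transformations and states the problem. Section \ref{sec:alg} gives the results on cascade synthesis that we need. The main results are in Section \ref{sec:main}. Theorem \ref{thm:main} provides the complete list, and Theorem \ref{thm:barrier} shows that no list of bounded size can avoid detours through larger networks. The proofs follow in Section \ref{sec:proofs}, and Section \ref{sec:mech} draws the consequences for minimal realization. We do not treat networks that are not series-parallel, and we do not bound the number of steps in a derivation. Three of our five types of transformation are specified by identities between polynomial matrices, and we have not tried to minimize their size.

Our notation is as follows. Polynomials and rational functions have real coefficients. We write $f^*(s)=f(-s)$, and $\Ev f$ and $\Od f$ denote the even and odd parts of $f$. The closed right half plane is denoted $\overline{\mathbb{C}}_+$, and a polynomial is \emph{Hurwitz} if it has no roots in $\overline{\mathbb{C}}_+$. The degree of a polynomial vector or matrix is the greatest degree of its entries. Standard properties of positive-real functions, as in \cite{Guillemin}, are used without comment.

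\section{Series-parallel networks: transformations and completeness}
\label{sec:def}

Throughout, a \emph{network} is built from resistors, inductors and capacitors with positive values by series connections $N_1+N_2$ and parallel connections $N_1\pl N_2$. Both operations are taken to be commutative and associative. A \emph{subnetwork} is a subexpression for some ordering and bracketing. For $c>0$, the network $cN$ is obtained by multiplying the impedance of each element of $N$ by $c$. The dual $N^d$ is obtained by inverting the impedance of each element and interchanging $+$ and $\pl$. We denote a single element, or a circuit of one inductor and one capacitor, by its impedance. The short circuit $0$ and open circuit $\infty$ are admitted as auxiliary networks, and are removed by the conventions $N+0=N\pl\infty=N$, $N+\infty=\infty$ and $N\pl 0=0$.

The model for our notion of transformation is Zobel's equivalence \cite{Zobel23,Hughes}. With $k=1+R_1/R_2$, this reads
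\begin{equation*}
R_1+(R_2\pl X)\;\leftrightarrow\; kR_2\pl(kR_1+k^2X),
\end{equation*}
where $X$ stands for an arbitrary network.

\begin{definition}[Transformations and completeness]
\label{def:tr}
A \emph{transformation of size at most $K$} consists of two series-parallel expressions $E$ and $E'$, each with at most $K$ leaves. Each leaf is an element, or is a symbol $cX_i$ or $cX_i^d$, where $c>0$ and $X_1,X_2,\ldots$ are \emph{placeholders}. The impedances of $E$ and $E'$ must agree as rational functions of $s,X_1,X_2,\ldots$, with $X_i^d$ evaluated as $1/X_i$. To apply the transformation, we substitute networks for the placeholders\footnote{We allow $0$ and $\infty$ to be substituted. The two impedances still agree since, for real $s>0$, they depend continuously on $X_i\in[0,\infty]$.} and replace a subnetwork of the form $E$ by $E'$, or vice versa.

A set of transformations is \emph{complete} if any two networks with the same impedance are joined by a finite sequence of its members.
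\end{definition}

Apart from the numerical values, there are finitely many transformations of size at most $K$. For each of these shapes, the admissible values are the solutions of finitely many polynomial equations. A set of bounded size is therefore a finite list in the sense customary in circuit theory, in which Zobel's equivalence counts as one transformation.

\begin{problem}
\label{prob}
\mbox{}
\begin{enumerate}[label=(\alph*)]
\item Find a complete set of transformations of bounded size.
\item Decide whether a set of bounded size can take every network to a minimal one without ever increasing the number of energy storage elements.
\end{enumerate}
\end{problem}

\section{Algebraic criteria for cascade realizations}
\label{sec:alg}

The three lemmas in this section are variants of classical results on cascade synthesis \cite{Darlington,Richards,BD,Youla} and zero shifting \cite{Fujisawa}. We prove them because we need to keep track of common factors and degrees.

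Let $p=o/e$, where $(e,o)$ is $(1,s)$, $(s,1)$ or $(s^2+w,s)$ with $w>0$. Let $\beta,\gamma\geq0$ be not both zero, with $\beta\gamma<4w$ in the third case. A \emph{section} is the operation
\begin{equation}
\theta(X)=\Big(X\pl\frac{1}{\gamma p}\Big)+\Big(\beta p\pl\frac{\beta}{\gamma}X^d\Big).
\label{eq:sec}
\end{equation}
This means $X+\beta p$ if $\gamma=0$, and $X\pl 1/(\gamma p)$ if $\beta=0$. Otherwise it is the balanced bridge of Bott and Duffin. Its impedance is $(X+\beta p)/(1+\gamma pX)$, so it acts on the numerator and denominator of $X$ through the matrix
\begin{equation*}
M_\theta=\begin{bmatrix}e&\beta o\\ \gamma o&e\end{bmatrix}.
\end{equation*}
The \emph{degree} of the section is that of $M_\theta$, namely one or two. At $s=j\omega$ we have
\begin{equation}
\Re\,\theta(X)=\frac{1+\beta\gamma|p|^2}{|1+\gamma pX|^2}\,\Re X.
\label{eq:sign}
\end{equation}

A \emph{triple} is a composition $\sigma\theta\sigma'$ in which $\theta$ has degree two, and $\sigma$ and $\sigma'$ each add a single element, of the same type and in the same way (series or parallel). Its matrix is $M_\sigma M_\theta M_{\sigma'}$, divided by $s$ when $\sigma$ and $\sigma'$ have $p=1/s$. Direct multiplication shows that this is a polynomial matrix of degree three, and we give the triple degree three. A \emph{block} is a section or a triple. A \emph{cascade} $\Theta$ is a composition of blocks, possibly empty. Its matrix $M_\Theta$ is the product of their matrices, and $\deg\Theta$ is the sum of their degrees. Each $M_\Theta$ is \emph{alternating}: its diagonal entries are even and its other entries odd, or vice versa.

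A \emph{pair} is a polynomial vector $v=(a,b)^T$ with no zero in $\overline{\mathbb{C}}_+$ such that $a/b$ is positive-real, $0$ or $\infty$. We let
\begin{equation*}
\Delta(v)=\Ev(ab^*).
\end{equation*}
The pair is \emph{lossless} if $\Delta(v)=0$, in which case we also require $a$ and $b$ to be coprime. Otherwise it is \emph{lossy}, and $a$ and $b$ may have a common Hurwitz factor. For every alternating matrix $M$,
\begin{equation}
\Delta(Mv)=\pm\det M\cdot\Delta(v).
\label{eq:mult}
\end{equation}

If $\deg v=n$, we regard $\Delta(v)$ as a polynomial of nominal degree $n$ in $s^2$, counting any deficiency in degree as a root at infinity. Likewise, $\det M_\Theta$ has nominal degree $\deg\Theta$. Divisibility always takes account of roots at infinity, and non-zero constant factors are ignored. Since $\Delta(v)\geq0$ on the imaginary axis, a non-zero $\Delta(v)$ is a product of the following \emph{primes}:
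\begin{itemize}
\item of degree one, those with a root $s^2=\kappa^2$, where $0\leq\kappa\leq\infty$;
\item of degree two, $(s^2+w)^2-\lambda^2s^2$, where $0\leq\lambda<2\sqrt{w}$.
\end{itemize}
The determinant of a section is a prime of the same degree. That of a triple is a prime of degree two times the prime at $0$ or at $\infty$. For a lossy pair, $\mu(v)$ denotes the number of primes of degree two in $\Delta(v)$, counted with multiplicity. For a lossless pair, every prime divides $\Delta(v)$.

We write $v=\Theta\cdot v'$ if $v$ and $v'$ are pairs, $v=M_\Theta v'$, and $\deg v=\deg\Theta+\deg v'$.

\begin{lemma}
\label{lem:ext}
Let $v=(a,b)^T$ be a pair of positive degree, and let $Z=a/b$. Let $\pi$ be a prime dividing $\Delta(v)$, with a root $s=\zeta\in\overline{\mathbb{C}}_+\cup\{\infty\}$. Suppose that $Z(\zeta)$ is real or infinite, as is always the case when $\pi$ has degree one. Then $v=\theta\cdot v'$ for some section $\theta$ with determinant $\pi$.
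\end{lemma}

\begin{IEEEproof}
Suppose first that $\zeta$ is in the open right half plane, so $\rho=Z(\zeta)>0$. Write $\pi=hh^*$, where $h=e+\lambda s$ is Hurwitz and $e$ is $1$ or $s^2+w$. Let $f=a-\rho b$ and $g=a+\rho b$. Then $g$ is Hurwitz, $\deg g=\deg v$, and $gg^*-ff^*=4\rho\Delta(v)$. Since $f(\zeta)=0$, the polynomial $h^*$ divides $f$. It therefore divides $gg^*$, and so $h$ divides $g$. Define $v'=(a',b')^T$ by
\begin{equation}
a'-\rho b'=f/h^*,\qquad a'+\rho b'=g/h.
\label{eq:rich}
\end{equation}
The ratio of these two polynomials is proper and analytic in $\overline{\mathbb{C}}_+$, and has modulus at most one on the imaginary axis. Hence $a'/b'$ is positive-real, $0$ or $\infty$. Direct calculation gives $v=M_\theta v'$ with $o=s$, $\beta=\lambda\rho$ and $\gamma=\lambda/\rho$.

Now suppose that $\zeta$ is on the extended imaginary axis. As $\pi$ divides $\Delta(v)$, the value $Z(\zeta)$ is imaginary or infinite, so it is $0$ or $\infty$. If it is $\infty$, then $Z=\beta p+Z'$, where $\beta p$ is the term belonging to this pole and $Z'$ is positive-real or zero. We take $\gamma=0$, $b'=b/e$ and $a'=Z'b'$. If $Z(\zeta)=0$, we do the same with $1/Z$.

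In each case $v'$ is a polynomial vector with $\deg v'\leq\deg v-\deg\theta$, and equality follows from $v=M_\theta v'$. Every zero of $v'$ is a zero of $v$, so $v'$ is a pair.
\end{IEEEproof}

\begin{lemma}
\label{lem:help}
Let $v$ be a pair, of degree at least three if it is lossless, and let $\pi$ be a prime of degree two dividing $\Delta(v)$. Then $hv=\Theta\cdot v'$, where $\Theta$ is a section of degree two, a section of degree one followed by a section of degree two, or a triple. Its determinant is $\pi$ or $\pi\tau$, with $\tau$ a prime of degree one. Either $h=1$, or $v$ is lossy, $h=\kappa+s$ for some $\kappa>0$, and $\tau=hh^*$.
\end{lemma}

\begin{IEEEproof}
Let $v=(a,b)^T$ and $Z=a/b$. Let $\zeta\in\overline{\mathbb{C}}_+$ be the root of $\pi$ with $\Im\zeta>0$, and let $z=Z(\zeta)$. If $z$ is real or infinite, then Lemma \ref{lem:ext} applies. Otherwise we may assume $\Im z>0$, since interchanging $a$ and $b$ merely interchanges $\beta$ and $\gamma$ in each section. Let $L=\lim_{s\to\infty}Z(s)/s$ and $\Gamma=\lim_{s\to0}s/Z(s)$.

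\emph{Case 1: $\Im z>L\,\Im\zeta$ and $|\zeta|^2\Im z>\Gamma|z|^2\Im\zeta$.} For $\kappa>0$, put $\rho=Z(\kappa)$ and
\begin{equation*}
G(\kappa)=\big(|z|^2/\rho-\rho\big)\Im\zeta+\big(\kappa-|\zeta|^2/\kappa\big)\Im z.
\end{equation*}
The two inequalities make $G$ positive for large $\kappa$ and negative for small $\kappa$. Choose $\kappa$ with $G(\kappa)=0$. Then
\begin{equation}
\frac{z-\rho}{z+\rho}\cdot\frac{\kappa+\zeta}{\kappa-\zeta}
\label{eq:val}
\end{equation}
is real, because its imaginary part is a positive multiple of $G(\kappa)$. Let $h=\kappa+s$ if $v$ is lossy and $h=1$ otherwise, and use Lemma \ref{lem:ext} to extract the prime $\kappa^2-s^2$ from $hv$. By (\ref{eq:rich}), the remaining impedance $Z'$ is such that $(Z'-\rho)/(Z'+\rho)$ has the value (\ref{eq:val}) at $\zeta$. So $Z'(\zeta)$ is real or infinite, and Lemma \ref{lem:ext} now extracts $\pi$.

\emph{Case 2: $\Im z\leq L\,\Im\zeta$.} Let $x=\Im z/\Im\zeta$. Then $0<x\leq L$, and $Z-xs$ is positive-real and is real at $\zeta$. If $x=L$, we extract the prime at infinity and then $\pi$. If $x<L$, then $v_1=(a-xsb,b)^T$ is a pair with the same degree and the same $\Delta$ as $v$. Lemma \ref{lem:ext} gives $v_1=\theta\cdot v_2$, where $\theta$ has determinant $\pi$. Since $M_\theta/s^2$ tends to the identity as $s\to\infty$, the impedance of $v_2$ also has a pole at infinity. Hence $v_2=\sigma'\cdot v'$, where $\sigma'$ adds a series inductor. If $\sigma$ adds the series inductor $xs$, then $\Theta=\sigma\theta\sigma'$ is a triple and $v=\Theta\cdot v'$.

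\emph{Case 3: $|\zeta|^2\Im z\leq\Gamma|z|^2\Im\zeta$.} This is Case 2 for the function $1/Z(1/s)$ and the point $1/\bar\zeta$. Pairs, primes and the matrices of blocks are preserved by this symmetry.
\end{IEEEproof}

\begin{lemma}
\label{lem:uniq}
Let $M_1$ and $M_2$ be alternating matrices of degree at most $m$, with proportional non-zero determinants. Let $v$ be a polynomial vector of degree $n$ with no zero in $\overline{\mathbb{C}}_+$. Suppose that $v=M_1v_1=M_2v_2$ for polynomial vectors $v_1,v_2$ of degree at most $n-m$. Then $M_1=M_2D$, where $D$ is constant and is diagonal or antidiagonal.
\end{lemma}

\begin{IEEEproof}
Let $\delta=\det M_1$, let $x_i$ be a column of $M_i$, and let $\wedge$ denote the determinant of two vectors. We have
\begin{equation*}
(x_1\wedge x_2)\,v=(v\wedge x_2)\,x_1+(x_1\wedge v)\,x_2.
\end{equation*}
Here $x_i\wedge v$ is a constant multiple of $\delta$ times an entry of $v_i$. Thus, with $\phi=(x_1\wedge x_2)/\delta$, the vector $\phi v$ is polynomial and has degree at most $n$. It follows that $\phi$ is proper and has no poles in $\overline{\mathbb{C}}_+$. As $\phi$ is even or odd, it has no poles at all, and so it is constant. The entries of $M_2^{-1}M_1$ are constant multiples of such functions $\phi$. Either its diagonal entries or its other entries are odd, and these vanish.
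\end{IEEEproof}

\section{A complete set of transformations}
\label{sec:main}

Our list is as follows. In (T3) and (T4) there is a single placeholder $X$, and each $X_i$ has the form $c_iX$ or $c_iX^d$.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item \emph{Balanced bridge.} For a section (\ref{eq:sec}) with $\beta\gamma>0$,
\begin{equation*}
\theta(X)\leftrightarrow(X+\beta p)\pl\Big(\frac{1}{\gamma p}+\frac{\beta}{\gamma}X^d\Big).
\end{equation*}
\item \emph{Constant resistance.} $R\leftrightarrow\theta(R)$, where $\beta=R^2\gamma$.
\item \emph{Refactorization.} $\Theta_1(X_1)\leftrightarrow\Theta_2(X_2)$, for cascades of degree at most ten.
\item \emph{Addition.} $\Theta_1(X_1)+\Theta_2(X_2)\leftrightarrow\Theta_3(X_3)$, for cascades of degree at most five.
\item \emph{Small reactance networks.} $\Theta_1(N_1)\leftrightarrow\Theta_2(N_2)$, for cascades of degree at most ten and $N_1,N_2\in\{0,\infty\}$.
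\end{enumerate}
In (T3)--(T5) we take all values of the parameters for which the two impedances agree identically, as Definition \ref{def:tr} requires. A cascade of degree $m$ has at most $m$ sections, and hence fewer than $5\cdot2^m$ leaves when written out. So the list has bounded size. Transformations (T1) and (T2) are classical \cite{BD,Zobel28}.

Our first theorem solves Problem \ref{prob}(a).

\begin{theorem}
\label{thm:main}
Two series-parallel RLC networks have the same impedance if and only if they are joined by a finite sequence of the transformations (T1)--(T5) and their duals.
\end{theorem}

\begin{remark}
\label{rem:ex}
Let $r=\sqrt2$, and let $\theta$ be the section with $p=s/(s^2+1)$ and $\beta=\gamma=r$. One instance of (T4) is
\begin{equation*}
\Big(\frac{1}{rs}\pl\Big(\frac{s}{r}+X\Big)\Big)+\Big(\frac{s}{r}\pl\Big(\frac{1}{rs}+X\Big)\Big)\leftrightarrow\theta(X).
\end{equation*}
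When $X$ is a unit resistor, the left side is a second-order crossover network, and (T2) turns the right side into a unit resistor.
\end{remark}

The crossover networks of higher order \cite{Norton} answer Problem \ref{prob}(b) in the negative. Let $Z_L$ be the positive-real function without poles on the extended imaginary axis for which $\Re Z_L(j\omega)=1/(1+\omega^{2n})$. Let $Z_H=1-Z_L$, so that $Z_H(s)=Z_L(1/s)$. These functions have degree $n$, and their primes all lie at $\infty$ and at $0$, respectively. By Lemma \ref{lem:ext}, each is realized by a ladder with $n$ energy storage elements and one resistor. Let $B_n$ be the series connection of the two ladders. It has $2n$ energy storage elements and impedance $1$.

\begin{theorem}
\label{thm:barrier}
Every sequence of transformations of size at most $K$ that takes $B_n$ to a single resistor passes through a network with at least $3(n-K)$ energy storage elements. If $n>K+1$, then the sequence must also include a transformation with a placeholder.
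\end{theorem}

Theorem \ref{thm:barrier} concerns all transformations in the sense of Definition \ref{def:tr}, including those with several placeholders.

\section{A complete set of transformations: proofs}
\label{sec:proofs}

We write $N\sim N'$ if $N$ and $N'$ are joined by (T1)--(T5) and their duals. This relation is preserved by series connection, parallel connection, scaling and duality. In particular, $N\sim N'$ implies $\Theta(N)\sim\Theta(N')$.

The proof of Theorem \ref{thm:main} has two parts. We first introduce standard networks, and show that all standard networks for a given impedance are related by $\sim$ (Lemmas \ref{lem:exist}--\ref{lem:std}). We then show that a series connection of two standard networks is related to a standard network (Lemmas \ref{lem:local} and \ref{lem:semi}). The proof of Theorem \ref{thm:barrier} comes last.

\begin{definition}[Standard networks]
Let $N_0$ be a resistor $R$, a short circuit or an open circuit, and let $v_0$ be $(R,1)^T$, $(0,1)^T$ or $(1,0)^T$ accordingly. The network $\Theta(N_0)$ is \emph{standard} if $M_\Theta v_0$ is a pair of degree $\deg\Theta$. We call this vector, or any non-zero constant multiple of it, the pair of the network.
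\end{definition}

Deleting the outermost blocks of a standard network leaves a standard network. By a \emph{real factor} we mean a Hurwitz polynomial whose roots are all real. Multiplying a lossy pair by a real factor does not change $\mu$.

\begin{lemma}
\label{lem:exist}
The following hold.
\begin{enumerate}
\item For each pair $v$ there is a standard network with pair $hv$, where $h$ is a real factor. If $v$ is lossless or $\mu(v)=0$, then we can take $h=1$.
\item If $N$ is standard with pair $(a,b)^T$, then $cN$ is standard with pair $(ca,b)^T$, and $N^d\sim N'$ for a standard network $N'$ with pair $(b,a)^T$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If $v$ is lossy, extract the primes of degree two by Lemma \ref{lem:help}, and then the remaining primes by Lemma \ref{lem:ext}. If $v$ is lossless, extract the prime at infinity repeatedly. In both cases we reach a pair of degree zero, which proves the first statement.

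For the second, note that $c\,\theta(X)$ is the section with parameters $(c\beta,\gamma/c)$ applied to $cX$. Also, $\theta(X)^d\sim\theta'(X^d)$, where $\theta'$ has $\beta$ and $\gamma$ interchanged. This is (T1) if $\beta\gamma>0$, and is an equality otherwise. Apply these facts to each section in turn.
\end{IEEEproof}

\begin{lemma}
\label{lem:refine}
Let $v=\Theta\cdot v_1=\Theta'\cdot v_1'$, where $\deg\Theta+\deg\Theta'\leq8$ and the determinant of each cascade contains at most one prime of degree two. If $v$ is lossless, suppose that $\deg v\geq11$. Then there are a real factor $h$ and standard networks $\tilde N_1$ and $\tilde N_1'$, with pairs $hv_1$ and $hv_1'$, such that $\Theta(\tilde N_1)\sim\Theta'(\tilde N_1')$. If $v$ is lossless or $\mu(v)=0$, then we can take $h=1$.
\end{lemma}

\begin{IEEEproof}
Suppose that $\det M_{\Theta'}$ contains a prime of degree two that $\det M_\Theta$ lacks. By (\ref{eq:mult}) this prime divides $\Delta(v_1)$, so Lemma \ref{lem:help} extends $\Theta$ to include it. Do the same with the roles reversed. Let $h_0$ be the product of the factors $h$ that these steps introduce. We now have two factorizations of $h_0v$ whose determinants contain the same primes of degree two.

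Both determinants divide $\Delta(h_0v)$, and so does their least common multiple. Since each use of Lemma \ref{lem:help} adds at most one new prime of degree one, this multiple has degree at most $\deg\Theta+\deg\Theta'+2\leq10$. Use Lemma \ref{lem:ext} to append sections of degree one until both determinants equal it. In the lossless case, the bound on $\deg v$ ensures that the degree hypotheses of Lemmas \ref{lem:ext} and \ref{lem:help} hold at each step. We obtain
\begin{equation*}
h_0v_1=\Xi\cdot u,\qquad h_0v_1'=\Xi'\cdot u',
\end{equation*}
where $\Theta\Xi$ and $\Theta'\Xi'$ have the same determinant and the same degree, which is at most ten.

By Lemma \ref{lem:uniq}, $M_{\Theta\Xi}=M_{\Theta'\Xi'}D$ and $u'=Du$, with $D$ constant and diagonal or antidiagonal. Hence $\Theta\Xi(X)$ and $\Theta'\Xi'(X')$ have identical impedances, where $X'$ is $cX$ or $cX^d$. By (\ref{eq:sign}) we have $c>0$, so this is an instance of (T3).

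By Lemma \ref{lem:exist}, there is a standard network $N$ with pair $h_1u$ for some real factor $h_1$, and the corresponding network $cN$ or $cN^d$ is related by $\sim$ to a standard network $N'$ with pair $h_1u'$. Take $\tilde N_1=\Xi(N)$, $\tilde N_1'=\Xi'(N')$ and $h=h_0h_1$. If $v$ is lossless or $\mu(v)=0$, then $h_0=h_1=1$.
\end{IEEEproof}

\begin{lemma}
\label{lem:std}
If $N$ and $N'$ are standard networks with the same impedance, then $N\sim N'$.
\end{lemma}

\begin{IEEEproof}
The pairs of $N$ and $N'$ are multiples of one coprime pair by Hurwitz polynomials, which are constant in the lossless case. In the lossy case, apply (T2) to the terminating resistor $R$, with $o=s$, $\beta=\lambda R$ and $\gamma=\lambda/R$. This gives another standard network, and multiplies the pair by $e+\lambda s$, which can be any irreducible Hurwitz polynomial. So it suffices to treat networks with the same pair $v$.

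Suppose first that $v$ is lossless or $\mu(v)=0$. We use induction on $\deg v$. If $\deg v=0$, then $N=N'$. If $v$ is lossless and $\deg v\leq10$, then (T5) applies. Otherwise write $N=\Theta(N_1)$ and $N'=\Theta'(N_1')$, where $\Theta$ and $\Theta'$ are the outermost blocks, and apply Lemma \ref{lem:refine} with $h=1$. By induction $N_1\sim\tilde N_1$ and $N_1'\sim\tilde N_1'$, so $N\sim N'$.

For the remaining lossy pairs we use induction on $\mu=\mu(v)\geq1$. By (T2), the induction hypothesis also covers networks whose pairs agree only up to real factors. We first note the following special case.

$(\ast)$ Let $\Theta(N_1)$ and $\Theta'(N_1')$ be standard networks whose pairs agree up to real factors and have $\mu$ primes of degree two. Suppose that each of $\Theta$ and $\Theta'$ contains exactly one such prime, and that $\deg\Theta+\deg\Theta'\leq8$. Then $\Theta(N_1)\sim\Theta'(N_1')$.

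To see this, make the pairs equal by (T2) and apply Lemma \ref{lem:refine}. The pairs of $N_1$ and $N_1'$ have $\mu-1$ primes of degree two, so $N_1\sim\tilde N_1$ and $N_1'\sim\tilde N_1'$ by induction.

Now write $N=\sigma_1\cdots\sigma_r\Phi(N_1)$, where the $\sigma_i$ are sections of degree one and $\Phi$ is a block containing a prime of degree two. Suppose that $r\geq2$, and let $T=\sigma_{r-1}\sigma_r\Phi(N_1)$. By Lemmas \ref{lem:help} and \ref{lem:exist}, the pair of $T$ agrees up to a real factor with that of a standard network $T'$ which begins with a cascade of the kind in Lemma \ref{lem:help}. The leading cascades of $T$ and $T'$ have degrees at most five and three, so $T\sim T'$ by $(\ast)$. Replacing $T$ by $T'$ leaves $N$ standard, multiplies its pair by a real factor, and decreases $r$.

We may therefore assume that $r\leq1$, and likewise for $N'$. Each network then begins with a cascade of degree at most four that contains exactly one prime of degree two, and $(\ast)$ gives $N\sim N'$.
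\end{IEEEproof}

We may now write $[Z]$ for the class under $\sim$ that contains the standard networks with impedance $Z$. It remains to prove that $[Z_1]+[Z_2]=[Z_1+Z_2]$. As in the synthesis method of Miyata \cite{Miyata}, we work with real parts.

Let $t=\omega^2/(1+\omega^2)$, and let $\mathcal{C}$ be the set of non-zero rational functions of $t$ that are finite and non-negative on $[0,1]$. Each $g\in\mathcal{C}$ is the real part on the imaginary axis of a unique positive-real function $Z_g$ without poles on the extended imaginary axis. Indeed, let $b$ be Hurwitz of degree $n$. The linear map $a\mapsto\Ev(ab^*)$ is injective on the polynomials of degree at most $n$, and so maps them onto the even polynomials of degree at most $2n$. Let $\mathcal{Q}$ be the set of polynomials of degree at most two in $\mathcal{C}$.

\begin{lemma}
\label{lem:local}
If $g\in\mathcal{C}$ and $q_1,q_2\in\mathcal{Q}$, then
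\begin{equation*}
[Z_{gq_1}]+[Z_{gq_2}]=[Z_{g(q_1+q_2)}].
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $q_3=q_1+q_2$, and put $t=-s^2/(1-s^2)$. Write $g=P/(b_0b_0^*)$ with $b_0$ Hurwitz and $P$ of nominal degree $\deg b_0$ in $s^2$. Write $q_i=\nu_i/(1-s^2)^2$ with $\nu_i$ of nominal degree two. With $b=(1+s)^2b_0$, the function $Z_{gq_i}$ has a pair $v_i=(a_i,b)^T$ such that
\begin{equation*}
\Delta(v_i)=P\nu_i,\qquad a_3=a_1+a_2.
\end{equation*}

If $\nu_i$ is a product of two primes of degree one, extract them from $v_i$ by Lemma \ref{lem:ext}. Otherwise extract $\nu_i$ by Lemma \ref{lem:help}. This may introduce a factor $h_i$ and a further prime $\tau_i$ of degree one, which divides $Ph_ih_i^*$. Let $h$ be the product of the $h_i$ that occur, and let $\tau$ be the least common multiple of the $\tau_i$ that occur. Then $\tau$ divides $Phh^*$ and has degree at most three. After appending sections of degree one, we have
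\begin{equation*}
hv_i=\Theta_i\cdot u_i\qquad(i=1,2,3),
\end{equation*}
where $\Theta_i$ has determinant $\nu_i\tau$. The three cascades have the same degree $m\leq5$, and each $\Delta(u_i)$ is proportional to $Phh^*/\tau$.

We claim that the remainders $u_i$ agree up to scaling and duality. Let $M_i$ be the matrix of $\Theta_i$. By interchanging its columns, and also the entries of $u_i$, if necessary, we may assume that $M_i$ has even diagonal entries. For $x=(x_1,x_2)^T$, let
\begin{equation*}
U(x)=\begin{bmatrix}\Ev x_1&\Od x_1\\ \Od x_2&\Ev x_2\end{bmatrix},\quad\text{so that}\quad\det U(x)=\Delta(x).
\end{equation*}
Taking even and odd parts gives $U(hv_i)=M_iU(u_i)$. The second row of $U(hv_i)$ is $y=(\Od(hb),\Ev(hb))$ for every $i$. It has degree $n=\deg(hb)$, and it has no zero in $\overline{\mathbb{C}}_+$ because its entries sum to $hb$. Also $y^T=U(u_i)^Tr_i^T$, where $r_i$ is the second row of $M_i$, $\deg r_i\leq m$ and $\deg U(u_i)=n-m$. By Lemma \ref{lem:uniq}, $U(u_i)=D_iU(u_1)$ for a constant matrix $D_i$, which is diagonal by parity. Thus $u_i=D_iu_1$. The diagonal entries of $D_i$ have the same sign, since both vectors are lossy pairs. This proves the claim.

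Now $M_iD_i=U(hv_i)U(u_1)^{-1}$. These three matrices have a common second row, and the first row for $i=3$ is the sum of the other two first rows. Hence $\Theta_1(X_1)+\Theta_2(X_2)$ and $\Theta_3(X_3)$ have identical impedances, for suitable $X_i$ of the form $c_iX$ or $c_iX^d$. This is an instance of (T4). Substitute for $X$ a standard network whose pair is $u_1$ times a real factor. By Lemma \ref{lem:exist}, each $\Theta_i(X_i)$ then belongs to $[Z_{gq_i}]$.
\end{IEEEproof}

Lemma \ref{lem:local} applies only when the two real parts share all but a few of their factors. The next lemma removes this restriction. Step 4 of its proof uses a cancellation argument that is familiar from the theory of ordered commutative monoids (see, e.g., \cite{Fritz}).

\begin{lemma}
\label{lem:semi}
Let $F$ map $\mathcal{C}$ into a commutative monoid, and suppose that $F(gq_1)+F(gq_2)=F(g(q_1+q_2))$ for all $g\in\mathcal{C}$ and $q_1,q_2\in\mathcal{Q}$. Then $F(g_1)+F(g_2)=F(g_1+g_2)$ for all $g_1,g_2\in\mathcal{C}$.
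\end{lemma}

\begin{IEEEproof}
Let $\mathcal{S}$ be the commutative monoid with generators $\gen{g}$, for $g\in\mathcal{C}$, and relations $\gen{gq_1}+\gen{gq_2}=\gen{g(q_1+q_2)}$. It suffices to show that $\gen{g_1}+\gen{g_2}=\gen{g_1+g_2}$ in $\mathcal{S}$. The set of relations is unchanged or mapped into itself when all arguments are multiplied by a member of $\mathcal{C}$. So the rule $\gen{g}\gen{g'}=\gen{gg'}$ makes $\mathcal{S}$ a commutative semiring. Positive constants add and multiply as usual in $\mathcal{S}$, and we write $c$ for $\gen{c}$.

We can write $g_i=gg_i'$, where $g,g_1',g_2'\in\mathcal{C}$ and $g_1',g_2'$ have no common zero in $[0,1]$. Since an identity in $\mathcal{S}$ can be multiplied by $\gen{g}$, we may assume that $g_1$ and $g_2$ have no common zero in $[0,1]$.

Write $x\preceq y$ if $y=x+z$ for some $z\in\mathcal{S}$. This relation respects sums and products. Call $x$ \emph{positive} if $\epsilon\preceq x$ for some constant $\epsilon>0$. Note that each $g\in\mathcal{C}$ is a product of members of $\mathcal{Q}$ and reciprocals of members of $\mathcal{Q}$ that have no zero in $[0,1]$.

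\emph{Step 1: each $x\in\mathcal{S}$ satisfies $x\preceq C$ for some constant $C$.} If $q\in\mathcal{Q}$, then $\gen{q}+\gen{C-q}=C$ for large $C$. If $q$ has no zero in $[0,1]$, then $\gen{q}=\epsilon+\gen{q-\epsilon}$ for small $\epsilon$, and so $\gen{1/q}\preceq1/\epsilon$. The assertion follows on taking products and sums. In particular, $\gen{g}$ is positive whenever $g$ has no zero in $[0,1]$, since $\gen{1/g}\preceq C$.

\emph{Step 2: $\gen{g_1}+\gen{g_2}$ is positive.} If $x+z$ and $y+z$ are positive, then so is $xy+z$. Indeed, by Step 1,
\begin{equation*}
(x+z)(y+z)=xy+z(x+y+z)\preceq C(xy+z)
\end{equation*}
for some $C>1$. It is therefore enough to show that $\gen{f_1}+\gen{f_2}$ is positive when $f_i$ is one of the factors of $g_i$ described above. This is clear if either factor has no zero in $[0,1]$. Otherwise both belong to $\mathcal{Q}$, so $\gen{f_1}+\gen{f_2}=\gen{f_1+f_2}$, and $f_1+f_2$ has no zero in $[0,1]$.

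\emph{Step 3: $\gen{g_1}+\gen{g_2}+z=\gen{g_1+g_2}+z$ for some $z\in\mathcal{S}$.} Let $\mathcal{R}$ be the ring of formal differences of elements of $\mathcal{S}$. It is a real algebra. The map $q\mapsto\gen{q}$ from $\mathcal{Q}$ to $\mathcal{R}$ is additive and positively homogeneous, so it extends linearly to all polynomials of degree at most two. With $T=\gen{t}$, it sends $1,t,t^2$ to $1,T,T^2$. Hence $\gen{q}=q(T)$ in $\mathcal{R}$ for all $q\in\mathcal{Q}$. By factorization, $\gen{f}=f(T)$ for every polynomial $f\in\mathcal{C}$. Now write $g_i=f_i/f$, where $f,f_1,f_2\in\mathcal{C}$ are polynomials and $f$ has no zero in $[0,1]$. In $\mathcal{R}$ we have
\begin{equation*}
\gen{g_1}+\gen{g_2}=\gen{1/f}\big(f_1(T)+f_2(T)\big)=\gen{g_1+g_2},
\end{equation*}
which is the assertion.

\emph{Step 4: cancellation of $z$.} Let $x=\gen{g_1}+\gen{g_2}$ and $y=\gen{g_1+g_2}$. Both are positive, so Step 1 gives an integer $k\geq1$ with $z\preceq kx$ and $z\preceq ky$. From $x+z=y+z$ we obtain $x+kx=y+kx$. Using this $k$ times gives $kx+kx=ky+kx$. By symmetry, $ky+ky=kx+ky$. Thus $2kx=2ky$, and multiplication by $1/(2k)$ gives $x=y$.
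\end{IEEEproof}

We can now prove the two theorems.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Transformations preserve impedance. For the converse, we show that every network with impedance $Z$ belongs to $[Z]$.

We first show that $[Z_1]+[Z_2]=[Z_1+Z_2]$ for all positive-real $Z_1$ and $Z_2$. Any positive-real $Z$ can be written as $\sum_k\beta_kp_k+\hat Z$, where the terms $\beta_kp_k$ belong to the distinct poles on the extended imaginary axis, and $\hat Z$ is zero or equals $Z_g$ for some $g\in\mathcal{C}$. Suppose that a standard network has pair $(a,b)^T$, and that $a/b$ does not share a pole with $p$. Connecting $\beta p$ in series gives the vector $(ea+\beta ob,eb)^T$, which is a pair of the required degree, so the new network is standard. Hence
\begin{equation*}
[Z]=\textstyle\sum_k\beta_kp_k+[\hat Z].
\end{equation*}
Expand $[Z_1]$ and $[Z_2]$ in this way. Terms with the same pole are combined by $\beta p+\beta'p\leftrightarrow(\beta+\beta')p$, which is an instance of (T5). The remaining terms are combined by Lemmas \ref{lem:local} and \ref{lem:semi}, with $F(g)=[Z_g]$ in the monoid of classes of networks under series connection.

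Next, Lemma \ref{lem:exist} gives $[Z]^d=[1/Z]$. Since $N_1\pl N_2=(N_1^d+N_2^d)^d$, it follows that
\begin{equation*}
[Z_1]\pl[Z_2]=\big[(Z_1^{-1}+Z_2^{-1})^{-1}\big].
\end{equation*}
Finally, a single element is a standard network: an inductor or capacitor has the form $\theta(0)$. The result follows by induction on the number of elements.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:barrier}]
We may assume $n>K$. Call a network lossy if the real part of its impedance $Z$ is not identically zero on the imaginary axis. In this case, let $2m_\infty(Z)$ and $2m_0(Z)$ be the orders to which
\begin{equation*}
\Re Z(j\omega)\big/|1+Z(j\omega)|^2
\end{equation*}
vanishes at $\omega=\infty$ and $\omega=0$. Thus $m_\infty$ and $m_0$ are the multiplicities of the primes at $\infty$ and $0$ for the coprime pair of $Z$. They are unchanged by scaling and duality. Their sum is at most the McMillan degree of $Z$, and so is at most the number of energy storage elements.

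If $Z=Z_1+Z_2$ and $Z_1$ is lossy, then $\Re Z_1/|1+Z_1|^2\leq\Re Z$ on the imaginary axis. Since any pole of $Z$ at $0$ or $\infty$ is simple, it follows that
\begin{equation}
m_\infty(Z_1)\geq m_\infty(Z)-1,\qquad m_0(Z_1)\geq m_0(Z)-1.
\label{eq:drop}
\end{equation}
By duality, the same holds for parallel connections. Also $m_\infty(Z_L)=m_0(Z_H)=n$.

Let $\mathcal{F}$ be the set of networks $N_L+N_H$ in which $N_L$ has impedance $Z_L$ and $N_H$ has impedance $Z_H$. It contains $B_n$, but not a single resistor. Each series component of $N_L$ or $N_H$ is lossy, as otherwise $Z_L$ or $Z_H$ would have a pole on the extended imaginary axis. By (\ref{eq:drop}), each component has at least $n-1$ energy storage elements. If $n>K+1$, then a transformation without placeholders acts inside one component, and so preserves $\mathcal{F}$. This proves the second assertion.

For the first, suppose that a transformation $E\leftrightarrow E'$ of size at most $K$ takes $N=N_L+N_H\in\mathcal{F}$ to $N'$, and that both networks have fewer than $3(n-K)$ energy storage elements. It suffices to show that $N'\in\mathcal{F}$. Placeholders that are set to $0$ or $\infty$ can be removed from the transformation, so we assume there are none. By counting energy storage elements, $N$ has exactly two series components. If the transformation acts inside one of them, then $N'\in\mathcal{F}$. So assume that $E$ describes the whole of $N$.

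Suppose that $E$ is a single leaf, which we may take to be $X$. Then $E'$ depends on $X$, and the count of energy storage elements allows only one occurrence of $X$. Put $s=1$, and let $X\to0$ and $X\to\infty$. This shows that nothing is connected in series or in parallel with that occurrence, and so $N'=N$.

Otherwise $E=E_L+E_H$, where the two parts describe $N_L$ and $N_H$. By (\ref{eq:drop}), each lossy leaf of $E_L$ has $m_\infty\geq n-K$, and each lossy leaf of $E_H$ has $m_0\geq n-K$. So each lossy leaf contains at least $n-K$ energy storage elements. Hence $E_L$ and $E_H$ have exactly one lossy leaf each, and these are copies of placeholders $X$ and $Y$. The placeholders are distinct, since otherwise each of the two leaves would contain at least $2(n-K)$ energy storage elements.

Fix all other placeholders at their actual impedances. The impedance of $E$ is then $F_L(X)+F_H(Y)$, where $F_L$ and $F_H$ are non-constant M\"obius functions. At $s=j\omega$ they take imaginary values to imaginary values. The expression $E'$ must contain both $X$ and $Y$, and the count allows one occurrence of each. It is therefore obtained from $W_L(X)+W_H(Y)$ or $W_L(X)\pl W_H(Y)$ by successively connecting fixed networks in series or in parallel. Here $W_L$ and $W_H$ are subexpressions, with non-constant M\"obius impedances.

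Put $s=1$, and let $\psi$ be the positive increasing M\"obius function that describes the outer connections. The mixed derivative of $F_L(X)+F_H(Y)$ with respect to $X$ and $Y$ is zero. In the parallel case, this forces $y\mapsto\psi(1/y)$ to be affine, which is impossible for a positive and strictly decreasing function on $(0,\infty)$. In the series case it forces $\psi$ to be affine. Since a parallel connection would make $\psi$ bounded, all the outer connections are in series. Thus
\begin{equation*}
E'=W_L(X)+W_H(Y)+N_0,
\end{equation*}
where $N_0$ is a fixed network or a short circuit, with impedance $Z_0$.

It follows that $W_L=F_L+f_L$ and $W_H=F_H+f_H$, where $f_L$ and $f_H$ depend on $s$ alone and $f_L+f_H+Z_0=0$. Taking $X$ imaginary shows that $\Re f_L\geq0$ on the imaginary axis. For the actual value of $X$, the function $Z_L+f_L$ is positive-real, and $Z_L$ has no poles in $\overline{\mathbb{C}}_+\cup\{\infty\}$. So $f_L$ is positive-real or zero, and the same holds for $f_H$. Evaluating $f_L+f_H+Z_0=0$ at $s=1$ now gives $f_L=f_H=Z_0=0$. Hence $N'\in\mathcal{F}$.
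\end{IEEEproof}

\section{Minimal realizations and passive mechanical control}
\label{sec:mech}

In the force-current analogy, dampers, springs and inerters take the place of resistors, inductors and capacitors \cite{Smith02}. Our results then concern series-parallel mechanical networks without levers. A designer who has found one realization of a controller will usually want the simplest one. The two theorems describe what can be achieved by rewriting the network in hand. Here, minimality may refer either to the total number of elements or to the number of energy storage elements.

\begin{corollary}
Every minimal series-parallel realization of an impedance can be reached from every other series-parallel realization by (T1)--(T5) and their duals. However, for each set of transformations of bounded size and each $c<3/2$, there is a network that cannot be taken to a minimal one through networks having at most $c$ times as many energy storage elements.
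\end{corollary}

\begin{IEEEproof}
The first statement follows from Theorem \ref{thm:main}. For the second, let $K$ bound the size, and take $B_n$ with $n>K$ and $3(n-K)>2cn$. The proof of Theorem \ref{thm:barrier} shows that every network reachable within the stated limit belongs to $\mathcal{F}$. No member of $\mathcal{F}$ is minimal, since its impedance is $1$.
\end{IEEEproof}

In particular, the equivalences obtained by continuous deformation in \cite{Hughes} follow from (T1)--(T5) and their duals, as does any equivalence between series-parallel networks with more energy storage elements. A search that accepts only those transformations of bounded size which add no energy storage elements will, however, sometimes fail to find a minimal realization.

\section{Conclusions}

We have shown that all equivalences between series-parallel RLC networks follow from five types of transformation of bounded size and their duals. The proof relates any two standard cascades for the same impedance, and then reduces their addition to a property of non-negative rational functions on an interval. We have also shown that a complete list of bounded size must use placeholders, and must sometimes pass through networks with substantially more energy storage elements than either endpoint. It would be of interest to reduce (T3)--(T5) to a few small transformations, to determine how large the intermediate networks need to be, and to find a corresponding theory for networks containing unbalanced bridges.

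\begin{thebibliography}{99}

\bibitem{Smith02} M.~C. Smith, ``Synthesis of mechanical networks: the inerter,'' \emph{IEEE Trans. Automat. Control}, vol.~47, pp.~1648--1662, 2002.

\bibitem{CMP} E.~Cauer, W.~Mathis, and R.~Pauli, ``Life and work of Wilhelm Cauer (1900--1945),'' in \emph{Proc. Int. Symp. Mathematical Theory of Networks and Systems}, Perpignan, 2000.

\bibitem{BD} R.~Bott and R.~J. Duffin, ``Impedance synthesis without use of transformers,'' \emph{J. Appl. Phys.}, vol.~20, p.~816, 1949.

\bibitem{Howitt} N.~Howitt, ``Group theory and the electric circuit,'' \emph{Phys. Rev.}, vol.~37, pp.~1583--1595, 1931.

\bibitem{Schoeffler} J.~D. Schoeffler, ``The synthesis of minimum sensitivity networks,'' \emph{IEEE Trans. Circuit Theory}, vol.~11, pp.~271--276, 1964.

\bibitem{Zobel23} O.~J. Zobel, ``Theory and design of uniform and composite electric wave-filters,'' \emph{Bell Syst. Tech. J.}, vol.~2, pp.~1--46, 1923.

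\bibitem{Zobel28} O.~J. Zobel, ``Distortion correction in electrical circuits with constant resistance recurrent networks,'' \emph{Bell Syst. Tech. J.}, vol.~7, pp.~438--534, 1928.

\bibitem{JS11} J.~Z. Jiang and M.~C. Smith, ``Regular positive-real functions and five-element network synthesis for electrical and mechanical networks,'' \emph{IEEE Trans. Automat. Control}, vol.~56, pp.~1275--1290, 2011.

\bibitem{MS19} A.~Morelli and M.~C. Smith, \emph{Passive Network Synthesis: An Approach to Classification}. SIAM, 2019.

\bibitem{Hughes} T.~H. Hughes, ``Minimal series-parallel network realizations of bicubic impedances,'' arXiv:1804.01493.

\bibitem{Lin} P.~M. Lin, ``A theorem on equivalent one-port networks,'' \emph{IEEE Trans. Circuit Theory}, vol.~12, pp.~619--621, 1965.

\bibitem{CGV} Y.~Colin de Verdi\`ere, I.~Gitler, and D.~Vertigan, ``R\'eseaux \'electriques planaires II,'' \emph{Comment. Math. Helv.}, vol.~71, pp.~144--167, 1996.

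\bibitem{CIM} E.~B. Curtis, D.~Ingerman, and J.~A. Morrow, ``Circular planar graphs and resistor networks,'' \emph{Linear Algebra Appl.}, vol.~283, pp.~115--150, 1998.

\bibitem{Shir} S.~Shirokovskikh, ``Transformations of 2-port networks and tiling by rectangles,'' arXiv:2110.02558.

\bibitem{BSZ} F.~Bonchi, P.~Soboci\'nski, and F.~Zanasi, ``Interacting Hopf algebras,'' \emph{J. Pure Appl. Algebra}, vol.~221, pp.~144--184, 2017.

\bibitem{BS} G.~Boisseau and P.~Soboci\'nski, ``String diagrammatic electrical circuit theory,'' in \emph{Proc. Applied Category Theory}, 2021.

\bibitem{Guillemin} E.~A. Guillemin, \emph{Synthesis of Passive Networks}. Wiley, 1957.

\bibitem{Darlington} S.~Darlington, ``Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics,'' \emph{J. Math. and Phys.}, vol.~18, pp.~257--353, 1939.

\bibitem{Richards} P.~I. Richards, ``A special class of functions with positive real part in a half-plane,'' \emph{Duke Math. J.}, vol.~14, pp.~777--786, 1947.

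\bibitem{Youla} D.~C. Youla, ``A new theory of cascade synthesis,'' \emph{IRE Trans. Circuit Theory}, vol.~8, pp.~244--260, 1961.

\bibitem{Fujisawa} T.~Fujisawa, ``Realizability theorem for mid-series or mid-shunt low-pass ladders without mutual induction,'' \emph{IRE Trans. Circuit Theory}, vol.~2, pp.~320--325, 1955.

\bibitem{Norton} E.~L. Norton, ``Constant resistance networks with applications to filter groups,'' \emph{Bell Syst. Tech. J.}, vol.~16, pp.~178--193, 1937.

\bibitem{Miyata} F.~Miyata, ``A new system of two-terminal synthesis,'' \emph{IRE Trans. Circuit Theory}, vol.~2, pp.~297--302, 1955.

\bibitem{Fritz} T.~Fritz, ``Resource convertibility and ordered commutative monoids,'' \emph{Math. Structures Comput. Sci.}, vol.~27, pp.~850--938, 2017.

\end{thebibliography}

\end{document}
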